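# Optimal Frames for Dithered Quantization with Erasures, to Within One Percent at High Dimension and Redundancy

Claude

*Autonomous unpublished manuscript*

Nonlinear reconstruction from a quantized frame expansion can give a mean-squared error (MSE) that falls as the inverse square of the redundancy. This paper studies the constant in that law and its dependence on the frame. The source is white Gaussian, the frame vectors have unit norm, and the quantizers have step $\Delta$ and independent subtractive dithers. Erasures are independent of the source and the dithers, and on average $\rho$ coefficients arrive per source dimension. We prove that every frame and every decoder has MSE at least $(3/\pi^2-o(1))\Delta^2/\rho^2$ as $\rho\to\infty$, uniformly in the dimension. Here $3/\pi^2=0.30396\ldots$. For independent erasures and growing dimension, we find the exact constant, $0.30646\ldots$, for all frames that satisfy a spectral spreading condition. These include sufficiently redundant random frames, equiangular tight frames, and unions of mutually unbiased bases. In this limit they are within $0.83\%$ of the best possible frame, whereas a repeated orthonormal basis, which is also tight, has constant $1/2$.

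## 1. INTRODUCTION

A frame expansion protects a signal in two ways. Its redundancy averages out quantization error, and it permits reconstruction when some coefficients are lost. Goyal, Kovačević, and Kelner [9] studied both effects for linear reconstruction. There the MSE is an explicit function of the spectrum of the frame, and among unit-norm frames the tight ones are optimal for zero or one erasure.

Linear reconstruction does not use the boundedness of quantization error. Each received coefficient confines the signal to a slab, and an estimate lying in all the slabs is called *consistent*. Consistent estimates can reduce the MSE from order $1/r$ to order $1/r^2$, where $r$ is the redundancy [10, 19]. As noted in [9, Sect. 3.3.3], these results leave the constant undetermined and so cannot be used to choose a frame. On the evidence of an experiment, that paper adopted the linear MSE as a substitute criterion, and later work has followed it [22].

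We determine the best constant for dithered quantization to within one percent. An example shows what the substitute criterion misses.

**EXAMPLE 1.1.** Let the dimension be $N=4^m$ and the redundancy $r=N/2$. One frame consists of $r$ copies of an orthonormal basis. Another is a union of $r$ mutually unbiased bases, which exist in these dimensions [5]. Both are tight. With independent dithers and no erasures, the MSEs per component behave as follows when $m\to\infty$:

| Frame | Linear reconstruction | Optimal reconstruction |
|---|---|---|
| Repeated basis | $\Delta^2/(12r)$ | $0.50000\,\Delta^2/r^2$ |
| Unbiased bases | $\Delta^2/(12r)$ | $0.30646\,\Delta^2/r^2$ |
| Lower bound for every unit-norm frame | $\Delta^2/(12r)$ | $0.30396\,\Delta^2/r^2$ |

The linear theory cannot distinguish the two frames. Under optimal reconstruction the first is $63\%$ worse than the second, and no frame improves on the second by as much as $0.04$ dB.

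The lower bound is Theorem 3.4. It has an explicit form valid for every dimension and frame size, and it extends to any erasure distribution independent of the data. The exact constant is Theorem 4.2, which applies to deterministic frames. That theorem also gives a class of nontight frames for which the proportionality observed in [9] holds asymptotically. We do not close the gap between the last two entries of the table.

Lower bounds of order $1/r^2$ appear in [10, 19, 20]. Powell and Whitehouse [18] and Jacques [12] bounded the error of consistent reconstruction for random frames. Yi and Neykov [23] gave upper and lower bounds for the equivalent regression problem with uniform noise. Baccelli and O'Reilly [2] compared particular hyperplane tessellations in high dimension. These works do not identify the best constant over all frames.

The number $0.30646\ldots$ has a precedent for Gaussian random vectors. After a change of normalization it is the constant in the learning curve of the Bayes-optimal perceptron, found by Opper and Haussler [17]. Barbier *et al.* [3] proved formulas of that kind for matrices with independent entries. Universality for nearly deterministic matrices is known for regularized least squares [8]. Our contributions are the bound over *all* frames and the exact optimal error for individual frames with no independence among their entries.

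The paper follows the signal through the system. Section 2 introduces spread frames. Section 3 adds quantization and derives the lower bound from a conservation law. Section 4 adds erasures and draws conclusions for design. The longer proofs are in the Appendix.

## 2. FRAME EXPANSIONS

### 2.1. Notation and Standard Facts

A frame $\Phi=\{\varphi_k\}_{k=1}^M\subset\mathbb R^N$ is *uniform* if each $\|\varphi_k\|=1$. Its frame operator $F$ has rows $\varphi_k^*$, and its redundancy is $r=M/N$. A uniform frame is *tight* if $F^*F=rI_N$. We write $\overline{\operatorname{tr}}=N^{-1}\operatorname{tr}$ and $\operatorname{avg}_k=M^{-1}\sum_k$. Logarithms are natural, and $K$ denotes a constant whose value may change.

A random vector is *log-concave* if its density is. Linear images, sums of independent copies, and one-dimensional distribution and tail functions inherit log-concavity. We also use the following results.

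**(F1)** A Gaussian vector with covariance $\Sigma$, conditioned to lie in a convex set, has covariance at most $\Sigma$ [4].

**(F2)** A symmetric log-concave scalar $D$ satisfies $ED^4\le6(ED^2)^2$ [13].

**(F3)** If $z$ is log-concave on a subspace of $\mathbb R^N$, $N\ge2$, then $\operatorname{Var}f(z)\le K(\log N)\|\operatorname{Cov}z\|\,E\|\nabla f(z)\|^2$ for Lipschitz $f$ [14].

**(F4)** If $g$ is 1-Lipschitz and $Z$ is standard normal, then $wf(w)-f'(w)=g(w)-Eg(Z)$ has a solution with $|f'|\le1$ and $f'$ 2-Lipschitz [6, Lemma 2.4].

**(F5)** Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, and let $\mu_-,\mu_+$ be the extreme eigenvalues of $ES$. Then $P(\lambda_{\min}(S)\le\mu_-/2)\le de^{-\mu_-/8}$, and $P(\lambda_{\max}(S)\ge2\mu)\le de^{-\mu/3}$ for $\mu\ge\mu_+$ [21].

### 2.2. Spread Frames

For a uniform frame, define

$$\omega(\Phi)=\frac1r\,\Big\|\big[\langle\varphi_j,\varphi_k\rangle^2-N^{-1}\big]_{j,k=1}^M\Big\|,$$

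using the operator norm. A sequence of uniform frames with $N\to\infty$ is called *spread* if

$$\tfrac12rI_N\le F^*F\le2rI_N\qquad\text{and}\qquad\omega(\Phi)\log N\to0.\tag{1}$$

**PROPERTY 2.1.** *For a uniform frame and real numbers $c_k$,*

$$\big\|\operatorname{avg}_kc_k(\varphi_k\varphi_k^*-N^{-1}I_N)\big\|_{\rm HS}^2\le\frac{\omega}{N}\operatorname{avg}_kc_k^2.\tag{2}$$

*Also $\omega\ge(1-1/N)/r$, so spread frames have $r/\log N\to\infty$.*

*Proof.* The matrix defining $\omega$ is the Gram matrix of the matrices $\varphi_k\varphi_k^*-N^{-1}I_N$. Its diagonal entries equal $1-1/N$. ■

**PROPERTY 2.2.** *Let $N\to\infty$. Equiangular tight frames and unions of mutually unbiased bases are spread if $r/\log N\to\infty$. If $r/\log^2N\to\infty$, then with probability tending to one, independent uniformly distributed unit vectors satisfy the frame bounds in* (1) *and $\omega\le K(1/N+r^{-1}\log N)=o(1/\log N)$.*

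*Proof.* For an equiangular tight frame the common squared inner product $\alpha$ is at most $1/N$. The Gram matrix above is then $(1-\alpha)I_M$ minus a positive semidefinite matrix. For unbiased bases it is block diagonal, with each block a projection. In both cases $\omega\le1/r$.

For a random unit vector, $E(\varphi^*A\varphi)^2=2\|A\|_{\rm HS}^2/(N(N+2))$ when $A$ is symmetric with trace zero. Applying (F5) on the space of such matrices gives $r\omega\le K(M/N^2+\log N)$ with probability tending to one. Applying it in $\mathbb R^N$ gives the frame bounds. ■

### 2.3. Expansions of a Log-Concave Vector

For a log-concave scalar $W$ with distribution function $G$, put

$$L=\log\frac{G(W)}{1-G(W)},\qquad h(W)=E[WL].$$

Since $G(W)$ is uniformly distributed, $L$ always has the logistic distribution. Thus

$$EL=0,\qquad EL^2=\pi^2/3.\tag{3}$$

Integration by parts gives $h(W)=\int H(G(w))\,dw$, where $H$ is the binary entropy function. By (3), $h(W)$ is at most $\pi/\sqrt3=1.81379\ldots$ times the standard deviation of $W$. This is a known inequality for cumulative paired entropy [15]. For a standard normal $Z$ with distribution function $G_0$, the value is only slightly smaller:

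$$a=h(Z)=2\int_{-\infty}^\infty\frac{G_0'(w)^2}{G_0(w)}\,dw=1.80639\ldots.\tag{4}$$

The last two entries in Example 1.1 are the inverse squares of these two numbers.

Now let $z\in\mathbb R^N$ be centered and log-concave, with covariance $C$ and $s^2=\overline{\operatorname{tr}}\,C$. Let $L_k$ be the logistic variable associated with $\langle z,\varphi_k\rangle$. Define

$$\mathcal E(z)=\sup\left|\operatorname{avg}_kc_k\left(E[\langle z,B\varphi_k\rangle L_k]-\frac{a\,\overline{\operatorname{tr}}(BC)}s\right)\right|,$$

where the supremum is over symmetric $B$ with $\|B\|\le1$ and weights $|c_k|\le1$. In particular, $\operatorname{avg}_k|h(\langle z,\varphi_k\rangle)-as|\le\mathcal E(z)$.

**THEOREM 2.3.** *Along a spread sequence, $\mathcal E(z)\to0$ whenever $\overline{\operatorname{tr}}\,C^{3/2}$ is bounded. If the law of $z$ is itself random and $E\,\overline{\operatorname{tr}}\,C^{3/2}$ is bounded, then $E\mathcal E(z)\to0$.*

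*Proof.* See Appendix A.1. ■

This is a form of the central limit theorem for convex bodies [1] in which the directions are prescribed. The idea of controlling Stein's identity by a Poincaré inequality is taken from [7].

## 3. QUANTIZED FRAME EXPANSIONS

### 3.1. Quantization Model

Let $x$ be a centered Gaussian vector with positive definite covariance $\Sigma$. The source is *white* if $\Sigma=\sigma^2I_N$. Uniform quantization with independent subtractive dithers produces

$$y=Fx+\eta,$$

where the $\eta_k$ are uniform on $[-\Delta/2,\Delta/2]$ and independent of each other and of $x$ [11]. The vector $y$ determines both the dithers and the quantizer outputs. All proofs take $\Delta=1$, which is no restriction after rescaling $x$.

The conditional law of $x$ is the source law restricted to the convex consistent set, so it is log-concave. Its mean $\hat x=E[x\mid y]$ is a consistent estimate and minimizes the MSE over all decoders. Write

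$$C=E[(x-\hat x)(x-\hat x)^*],\qquad\mathrm{MSE}=\overline{\operatorname{tr}}\,C.$$

The matrix $C$ is monotone in $\Sigma$. Indeed, if $\Sigma\ge\Sigma'$, one can reveal to the decoder an independent summand of $x$ with covariance $\Sigma-\Sigma'$.

### 3.2. The Effect of One Coefficient

Let $W$ be log-concave, with distribution function $G$ and standard deviation $\tau$. Its dithered quantization $Y=W+\eta$ has density $q(y)=G(y+\frac12)-G(y-\frac12)\le1$. Define

$$\Lambda=\log\frac{q(W-\frac12)}{q(W+\frac12)},\qquad\mathcal I(W)=-E\log q(Y).$$

The second quantity is the mutual information between $W$ and $Y$.

**LEMMA 3.1.** *There are an absolute constant $K$ and a bounded nondecreasing function $\epsilon$, with $\epsilon(\tau)\to0$ as $\tau\to0$, such that:*

(a) $E\log^2q(Y)\le K\tau$ *and* $E\log^2q(W\pm\frac12)\le K(1+\tau)$.

(b) $E\Lambda=0$, $E\Lambda^2\le\pi^2/3$, *and* $E(L-\Lambda)^2\le\epsilon(\tau)^2$.

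(c) $|\mathcal I(W)-h(W)|\le K\tau^{4/3}$.

(d) *If $\tau\le1$, then $h(W)-Eh(W\mid Y)\le K\tau^{5/4}$, where $h(W\mid Y)$ is $h$ of the conditional law.*

*Proof.* See Appendix A.2. ■

**LEMMA 3.2.** *Let $x$ be log-concave with covariance $V$, and let $\varphi$ be a unit vector. Put $\tau^2=\varphi^*V\varphi$ and $V'=E\operatorname{Cov}(x\mid\langle x,\varphi\rangle+\eta)$. Then*

$$V'\ge(1-\sqrt{12}\,\tau)V,\tag{5}$$

$$\operatorname{tr}(V-V')\ge\frac{\varphi^*V^{3/2}\varphi}{1+\tau}.\tag{6}$$

*Proof.* See Appendix A.3. ■

### 3.3. A Conservation Law

Linear reconstruction rests on the dual frame identity $\sum_k\tilde\varphi_k\varphi_k^*=I_N$. The optimal decoder obeys a similar identity.

Let $y_{-k}$ denote all observations except the $k$th. Form $\Lambda_k$ as in Subsection 3.2 from the conditional law of $W_k=\langle x,\varphi_k\rangle$ given $y_{-k}$. Since $E[\Lambda_k\mid y_{-k}]=0$, we may define

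$$b_k=E[x\Lambda_k]=E\big[(x-E[x\mid y_{-k}])\Lambda_k\big].\tag{7}$$

**THEOREM 3.3.** *For any finite family of unit vectors, with $\Delta=1$,*

$$\sum_kb_k\varphi_k^*=I_N-C\Sigma^{-1}.\tag{8}$$

*Proof.* Let $f$ be the density of $x$, let $f_y$ be that of $y$, and let $Q=[-\frac12,\frac12]^M$. Then

$$f_y(y+Fv)=\int f(x+v)\,1_Q(y-Fx)\,dx.$$

The density $f_y$ is log-concave, hence differentiable almost everywhere. Differentiating at $v=0$ gives

$$F^*\nabla\log f_y(y)=-\Sigma^{-1}\hat x.\tag{9}$$

Let $q_k$ be the conditional density of $y_k$ given $y_{-k}$. Then $\partial_k\log f_y(y)=(\log q_k)'(W_k+\eta_k)$. Integrating over $\eta_k$ yields

$$E[\partial_k\log f_y(y)\mid x,y_{-k}]=-\Lambda_k.$$

Because $q_k$ is unimodal and at most one, the corresponding integral of the absolute value is at most $-\log q_k(W_k-\frac12)-\log q_k(W_k+\frac12)$. This is square integrable by Lemma 3.1(a) and (F1). Therefore $b_k=-E[x\,\partial_k\log f_y(y)]$. By (9),

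$$\sum_kb_k\varphi_k^*=E[x\hat x^*]\Sigma^{-1}=(\Sigma-C)\Sigma^{-1}.\qquad■$$

The trace of (8) is a nonlinear version of the fact that leverage scores sum to the dimension. Mourtada [16] used that fact to obtain lower bounds for least squares over all random designs.

### 3.4. A Lower Bound for Every Frame

Uniform noise has no finite Fisher information, so the Cramér–Rao bound is unavailable. The universal variance bound in Lemma 3.1(b) takes its place.

**THEOREM 3.4.** *Consider a white Gaussian source of variance $\sigma^2$ and quantization with independent subtractive dithers. For any $M\ge0$ unit vectors in $\mathbb R^N$ and any decoder,*

$$\mathrm{MSE}\ge\Delta^2\left(\frac{\pi}{\sqrt3}\,r+6\sqrt r+6+\frac\Delta\sigma\right)^{-2},\qquad r=\frac MN.\tag{10}$$

*Proof.* Put $g=\sqrt{2\pi r}+6+1/\sigma$. By monotonicity in $\Sigma$, it suffices to prove the bound when $\Sigma=g^{-2}I_N$. By (F1), every conditional standard deviation of a frame coefficient is then at most $1/g$.

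Let $C_{-k}$ be the error covariance given $y_{-k}$. Applying (5) conditionally on $y_{-k}$ gives $C\ge(1-\sqrt{12}/g)C_{-k}$. For any $v\in\mathbb R^N$, (7), Lemma 3.1(b), and the Cauchy–Schwarz inequality give

$$\langle v,b_k\rangle^2\le\frac{\pi^2}3\,v^*C_{-k}v\le\kappa^2\,v^*Cv,\qquad\kappa=\frac\pi{\sqrt3}\Big(1-\frac{\sqrt{12}}g\Big)^{-1/2}.$$

Hence $\|C^{-1/2}b_k\|\le\kappa$. Multiply (8) by $C^{-1/2}$ and take the normalized trace:

$$\overline{\operatorname{tr}}\,C^{-1/2}-g^2\,\overline{\operatorname{tr}}\,C^{1/2}=\frac1N\sum_k\varphi_k^*C^{-1/2}b_k\le\kappa r.$$

Set $\xi=(\overline{\operatorname{tr}}\,C)^{-1/2}$. Jensen's inequality gives $\xi-g^2/\xi\le\kappa r$, and so $\xi\le\kappa r+g$. Finally, $(1-t)^{-1/2}\le1+t$ for $0\le t\le\sqrt{12}/6$. Thus

$$\xi\le\frac\pi{\sqrt3}r+\frac{2\pi r}g+g\le\frac\pi{\sqrt3}r+2\sqrt{2\pi r}+6+\frac1\sigma,$$

which implies (10). ■

### 3.5. Notes

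A worst-case error dominates any average. Hence (10), with the term $\Delta/\sigma$ deleted, also bounds $\sup_xN^{-1}E_\eta\|x-\hat x\|^2$ for every decoder.

The bound has a consequence for undithered quantization as well. Fix a uniform frame with no nontrivial integer relation among its vectors, and let $\sigma\to\infty$. The nonconstant Fourier coefficients of $Fx$ modulo one are $\exp(-2\pi^2\sigma^2\|F^*n\|^2)$, $n\in\mathbb Z^M\setminus\{0\}$. They vanish in the limit, so the error vector becomes uniform on the cube.

At the same time, the conditional law of $x$ becomes uniform on the consistent set. The covariance of that uniform law is a bounded continuous function of the error vector in the open cube. The dithered and undithered MSEs therefore have the same limit.

Some such hypothesis is needed. A repeated basis with evenly staggered quantizers acts as a single quantizer of step $\Delta/r$, and it has constant $1/12$ when nothing is erased. Coordinated offsets are outside our model.

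## 4. INTRODUCING ERASURES

The decoder now receives $\{y_k\}_{k\in S}$ and knows $S$. The random set $S$ is independent of $x$ and $\eta$, and $C$ and the MSE include the average over $S$. Put $\rho=E|S|/N$.

### 4.1. MSE with an Arbitrary Frame

**COROLLARY 4.1.** *For a white Gaussian source, every uniform frame, every distribution of $S$, and every decoder,* (10) *holds with $\rho$ in place of $r$.*

*Proof.* Apply Theorem 3.4 to the received vectors. The right side of (10) is convex in $r$, being the inverse square of a positive concave function. Jensen's inequality completes the proof. ■

### 4.2. MSE with a Spread Frame

For spread frames we can determine the whole error covariance.

**THEOREM 4.2.** *Consider a spread sequence of frames. Let $\Delta$ be fixed, and let the eigenvalues of $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$. Suppose coefficients arrive independently with probability $p\in(0,1]$, where $p$ may vary and $\rho=pr\to\infty$. Then*

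$$\overline{\operatorname{tr}}\left|\frac{\rho^2}{\Delta^2}C-\frac1{a^2}I_N\right|\to0.\tag{11}$$

*In particular, $\rho^2\,\mathrm{MSE}/\Delta^2\to a^{-2}=0.30646\ldots$.*

*Proof.* See Appendix A.4. ■

The constant has a short explanation. By Theorem 2.3, the remaining uncertainty in most frame coefficients is nearly Gaussian, with a common standard deviation $\tau$. Each received coefficient then contributes about $a\tau$ to the trace of (8), so $\rho a\tau\approx1$. Most of the proof is needed to show that $\tau$ does not fluctuate and that rare large errors are negligible.

### 4.3. Frame Design Issues

Combining the two results compares a spread frame with every competitor.

**COROLLARY 4.3.** *Under the hypotheses of Theorem 4.2, with a white source and optimal decoding,*

$$\limsup\frac{\mathrm{MSE}(\Phi)}{\inf_\Psi\mathrm{MSE}(\Psi)}\le\frac{\pi^2}{3a^2}<1.0083,$$

*where $\Psi$ ranges over all uniform frames of the same size and dimension.*

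The competitor may be tuned to the erasure probability, while the spread frame need not be. The next result identifies a setting in which the linear MSE does predict the optimal one.

**COROLLARY 4.4.** *Under the hypotheses of Corollary 4.3, suppose also that $\Phi$ is tight. Encode with the frame operator $FA$, where $\|A\|$ and $\|A^{-1}\|$ are bounded. Let $\mathrm{MSE}_{\rm lin}$ be the error of pseudoinverse reconstruction for $FA$ without erasures. Then*

$$\mathrm{MSE}=(1+o(1))\,\frac{12}{a^2p^2r}\,\mathrm{MSE}_{\rm lin}.$$

*Proof.* Apply (11) to the source $Ax$. This gives $\mathrm{MSE}\sim\Delta^2\,\overline{\operatorname{tr}}(A^*A)^{-1}/(a\rho)^2$. By [9, Eq. (19)], $\mathrm{MSE}_{\rm lin}=\Delta^2\,\overline{\operatorname{tr}}(A^*A)^{-1}/(12r)$. ■

This is a proportionality of the kind seen in [9, Fig. 7]. That experiment used $N=4$ and a different consistent decoder, so the corollary does not predict its slope. The spreading condition cannot be dropped.

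**EXAMPLE 4.1.** Repeat an orthonormal basis $r$ times, so that $\omega=1$ for $N\ge2$. For a white source the coordinates decouple. If $n\ge1$ copies of a coordinate arrive, its consistent interval has length $\ell$ equal to $\Delta$ minus the range of $n$ uniform errors. Hence $E\ell^2=6\Delta^2/((n+1)(n+2))$.

As $n\to\infty$, the conditional law becomes uniform on this interval, so its variance is asymptotic to $\ell^2/12$. The variance is at most $\ell^2/4$, and $n^2\ell^2$ is uniformly integrable. Since $n$ is binomial with mean $\rho\to\infty$, we obtain $\mathrm{MSE}\sim\Delta^2/(2\rho^2)$.

## 5. CONCLUDING COMMENTS

For independently dithered quantization at high dimension and redundancy, little remains to be gained from frame design beyond condition (1). That condition can be checked from two eigenvalue computations, and it serves for all independent erasure rates with $pr\to\infty$.

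We have not decided whether $a^{-2}$ is the exact optimum over all frames. The remaining gap is the difference between the logistic and Gaussian values of $h$ at equal variance. Closing it in favor of spread frames would require showing that no frame can profit from logistic-shaped uncertainty in its coefficients. Our results also do not identify the best frames at small redundancy, where (10) is valid but loose.

## APPENDIX

### A.1. Proof of Theorem 2.3

By (1) and (3), $\mathcal E(z)\le Ks$. We may therefore pass to a subsequence on which $s$ is bounded away from zero, and rescale so that $s=1$. Write $z_k=\langle z,\varphi_k\rangle$.

We first show that

$$\operatorname{avg}_kE[\langle z,B\varphi_k\rangle f_k(z_k)]-\overline{\operatorname{tr}}(BC)\operatorname{avg}_kEf_k'(z_k)\to0,\tag{A.1}$$

uniformly over symmetric $B$ with $\|B\|\le1$ and over functions $f_k$ whose derivatives have a fixed bound and a fixed Lipschitz constant. Since $z$ is centered, we may assume $f_k(0)=0$.

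Let $R\to\infty$ so slowly that $R\omega\log N\to0$ and $(R\log N)^2/N\to0$. Let $z'$ be the projection of $z$ onto the eigenspaces of $C$ with eigenvalues at most $R$. Then

$$N^{-1}E\|z-z'\|^2\le R^{-1/2}\,\overline{\operatorname{tr}}\,C^{3/2}\to0.$$

By the upper frame bound, replacing $z$ and its covariance by $z'$ and its covariance changes the left side of (A.1) by $o(1)$. By (F3), $z'$ has Poincaré constant at most $P=KR\log N$.

Define

$$d(v)=\operatorname{avg}_kf_k'(\langle v,\varphi_k\rangle),\qquad U(v)=\operatorname{avg}_kf_k(\langle v,\varphi_k\rangle)\varphi_k-\frac{Ed(z')}N\,v.$$

The left side of (A.1) for $z'$ equals $E\langle z',BU(z')\rangle$. The Jacobian of $U$ is

$$\nabla U(v)=\operatorname{avg}_kf_k'(\langle v,\varphi_k\rangle)(\varphi_k\varphi_k^*-N^{-1}I_N)+\frac{d(v)-Ed(z')}N\,I_N.$$

The upper frame bound gives $\|\nabla d\|^2\le K/N$, so $\operatorname{Var}d(z')\le KP/N$. Together with (2), this yields $E\|\nabla U(z')\|_{\rm HS}^2\le K(\omega/N+P/N^2)$. As $z'$ is centered, the Cauchy–Schwarz and Poincaré inequalities give

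$$|E\langle z',BU(z')\rangle|^2\le NP\,E\|\nabla U(z')\|_{\rm HS}^2\le K\Big(P\omega+\frac{P^2}N\Big)\to0.$$

This proves (A.1).

Let $\delta_k$ be the Wasserstein-1 distance between $z_k$ and a standard normal $Z$. Choose a 1-Lipschitz test function attaining $\delta_k$, and let $f_k$ be given by (F4). Taking $B=I_N$ in (A.1) gives $\operatorname{avg}_k\delta_k\to0$.

Fix $\theta>0$. Choose a smooth compactly supported $f$ within $\theta$ of $\log(G_0/(1-G_0))$ in the Gaussian $L^2$ norm. Then $|Ef'(Z)-a|=|E[Zf(Z)]-a|\le\theta$. Couple $z_k$ and $Z$ monotonically. Their logistic variables then coincide, and $E|z_k-Z|=\delta_k$. Consequently,

$$\limsup\operatorname{avg}_kE(L_k-f(z_k))^2\le\theta^2,\qquad\limsup\operatorname{avg}_k|Ef'(z_k)-a|\le\theta.$$

Applying (A.1) with $f_k=c_kf$ gives $\limsup\mathcal E(z)\le K\theta$. Since $\theta$ is arbitrary, the first assertion follows.

That assertion holds for every sequence of laws, so the convergence is uniform on $\{\overline{\operatorname{tr}}\,C^{3/2}\le T\}$ for each fixed $T$. For a random law, the complement contributes at most $KT^{-2/3}E\,\overline{\operatorname{tr}}\,C^{3/2}$, because $\mathcal E\le Ks$ and $s^3\le\overline{\operatorname{tr}}\,C^{3/2}$. Let $T\to\infty$. ■

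### A.2. Proof of Lemma 3.1

Center $W$, and write $\bar G=1-G$.

(a) If $|y|>\frac12$, then $q(y)\le P(|W|\ge|y|-\frac12)$. If $|y|<\frac12$, then $1-q(y)\le P(|W|\ge\frac12-|y|)$. Also $t\log^2t\le K\min(t,1-t)^{2/3}$ on $[0,1]$. Chebyshev's inequality therefore gives

$$E\log^2q(Y)\le K\int\min\Big(1,\frac\tau{\big||y|-\frac12\big|}\Big)^{4/3}dy\le K\tau.$$

Next, $q(W+\frac12)\ge G(Y+\frac12)-G(W)=q(Y)T$, where $T$ is uniform on $(0,1)$ given $Y$. This proves the second bound for the plus sign. The minus sign is symmetric.

(b) We have $\Lambda=-E[(\log q)'(Y)\mid W]$. Since $q$ is absolutely continuous with integrable derivative, $E\Lambda=-\int q'=0$. Log-concavity of $q$ makes $\Lambda$ a nondecreasing function of $W$. Moreover,

$$L-\Lambda=-\log\Big(1-\frac{G(W-1)}{G(W)}\Big)+\log\Big(1-\frac{\bar G(W+1)}{\bar G(W)}\Big).\tag{A.2}$$

Both terms are nondecreasing in $W$, because $G$ and $\bar G$ are log-concave. Two nondecreasing functions of one random variable have nonnegative covariance. By (3),

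$$\frac{\pi^2}3=EL^2\ge E\Lambda^2+E(L-\Lambda)^2.\tag{A.3}$$

Now take any sequence of laws with $\tau\to0$. The variables $G(W-1)$ and $\bar G(W+1)$ have means at most $2\tau^2$, while $G(W)$ is uniform. So (A.2) tends to zero in probability, and $\Lambda$ tends in distribution to the logistic law. Fatou's lemma gives $\liminf E\Lambda^2\ge\pi^2/3$. By (A.3), $E(L-\Lambda)^2\to0$. We may take $\epsilon(\tau)^2$ to be the supremum of $E(L-\Lambda)^2$ over laws with standard deviation at most $\tau$.

(c) The function $\psi(t)=-t\log t$ is Hölder continuous of order $2/3$ on $[0,1]$ and vanishes at both endpoints. We have $h(W)=\int\psi(\bar G)+\int\psi(G)$ and

$$\mathcal I(W)=\int_{-1/2}^\infty\psi\big(\bar G(w)-\bar G(w+1)\big)\,dw+\int_{-\infty}^{1/2}\psi\big(G(w)-G(w-1)\big)\,dw.$$

Their difference is at most $K\int_{1/2}^\infty P(|W|\ge w)^{2/3}dw\le K\tau^{4/3}$ in absolute value.

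(d) The difference $h(W)-Eh(W\mid Y)$ is the integral over $w$ of the mutual information between $1_{\{W\le w\}}$ and $Y$. The integrand is at most $H(G(w))\le K(\tau/|w|)^{4/3}$. It is also at most $\mathcal I(W)\le K\tau$, by (c). Integrating the smaller of these bounds gives $K\tau^{5/4}$. ■

### A.3. Proof of Lemma 3.2

Let $x'$ be an independent copy of $x$. Put $W=\langle x,\varphi\rangle$, $W'=\langle x',\varphi\rangle$, and $Y=W+\eta$. For $v\in\mathbb R^N$, let $D=\langle v,x-x'\rangle$. Since $q\le1$,

$$v^*V'v=\frac12\int_{q>0}\frac{E\big[D^2\,1_{\{|W-y|\le1/2,\ |W'-y|\le1/2\}}\big]}{q(y)}\,dy\ge\frac12E\big[D^2(1-|W-W'|)\big].$$

By (F2), $E[D^2|W-W'|]\le\sqrt6\,ED^2\cdot\sqrt2\,\tau$. As $ED^2=2v^*Vv$, this proves (5).

For (6), let $T$ be the fractional part of $Y$. It is uniform and independent of $x$, and $Y$ is the point of $T+\mathbb Z$ nearest $W$. Let $Y'$ be the point of the same lattice nearest $W'$. Given $W$ and $W'$, the difference $Y-Y'$ takes the integer values adjacent to $W-W'$ and has mean $W-W'$. Thus $\zeta=Y-E[Y\mid T]$ satisfies

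$$E\zeta^2=\tfrac12E(Y-Y')^2\le\tfrac12E\big[(W-W')^2+|W-W'|\big]\le\tau(1+\tau).$$

Also $V\varphi=E[(x-Ex)\zeta]=E[(E[x\mid Y]-Ex)\zeta]$. Hence

$$\|V\varphi\|^2\le\tau(1+\tau)\operatorname{tr}(V-V').$$

Finally, $\varphi^*V^{3/2}\varphi\le\tau\|V\varphi\|\le\|V\varphi\|^2/\tau$, since $\tau^2\le\|V\varphi\|$. ■

### A.4. Proof of Theorem 4.2

Give the coefficients independent arrival times, uniform on $[0,1]$. Let $S_t$ be the set received by time $t$, so that the system of interest corresponds to $t=p$. Write $E_t$ for conditional expectation given the history up to time $t$.

In Steps 1–4 we put $t=pu$, with $u$ in a fixed interval $[u_0,u_1]\subset(0,1)$. Constants may depend on this interval and on the bounds for $\Sigma$. Define

$$V_u=\rho^2\operatorname{Cov}(x\mid S_t,y_{S_t}),\qquad s_u^2=\overline{\operatorname{tr}}\,V_u.$$

Both $s_u^2$ and $s_u$ are supermartingales, and $EV_1=\rho^2C$.

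Let $\nu_t$ be the conditional law of $x$, and let $\nu_t^{(k)}$ be the conditional law with coefficient $k$ withheld. Independence of the arrivals gives, for an integrable functional $\Theta$,

$$E\Theta(\nu_t^{(k)})=\frac1{1-t}E\big[1_{\{k\notin S_t\}}\Theta(\nu_t)\big].\tag{A.4}$$

*Step 1: Moment bounds.* The expected error is a polynomial in $t$. Its derivative is minus the sum over $k$ of the expected gains from adding coefficient $k$ to $\nu_t^{(k)}$. By (6), (F1), and (A.4), for some $c>0$,

$$-\frac d{du}Es_u^2\ge\frac c{M(1-t)}\,E\sum_{k\notin S_t}\varphi_k^*V_u^{3/2}\varphi_k.$$

By (1) and (F5), $\sum_{k\notin S_t}\varphi_k\varphi_k^*\ge\frac14(1-t)rI_N$, except with probability at most $Ne^{-(1-t)r/16}$. This probability is $o(\rho^{-3})$ by Property 2.1. Also $\|V_u\|\le K\rho^2$ by (F1). Therefore, uniformly for $0\le u\le u_1$,

$$-\frac d{du}Es_u^2\ge\frac c4\big(E\,\overline{\operatorname{tr}}\,V_u^{3/2}-o(1)\big).\tag{A.5}$$

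By Jensen's inequality, $E\,\overline{\operatorname{tr}}\,V_u^{3/2}\ge(Es_u^2)^{3/2}$. So, as long as $Es_u^2\ge2$, the derivative of $(Es_u^2)^{-1/2}$ is bounded below by a positive constant. This bounds $Es_{u_0}^2$. Integrating (A.5) then gives

$$\sup_{u\ge u_0}Es_u^2\le K,\qquad\int_{u_0}^{u_1}E\,\overline{\operatorname{tr}}\,V_u^{3/2}\,du\le K.\tag{A.6}$$

*Step 2: The mean of $s_u$.* Let $B$ be any deterministic sequence of symmetric matrices with $\|B\|\le1$. Form $\Lambda_k$, $\mathcal I_k$, and $\tau_k$ from the law of $\langle x,\varphi_k\rangle$ under $\nu_t$. Put

$$A_u=\frac\rho{M(1-t)}\sum_{k\notin S_t}E_t[\langle x,B\varphi_k\rangle\Lambda_k],\qquad R_u=\frac\rho{M(1-t)}\sum_{k\notin S_t}\mathcal I_k.$$

By (1) and (A.6), $E\operatorname{avg}_k\tau_k^2=O(\rho^{-2})$. Lemma 3.1(b) shows that replacing $\Lambda_k$ by $L_k$ changes $A_u$ in mean absolute value by at most

$$K\big(Es_u^2\big)^{1/2}\big(E\operatorname{avg}_k\epsilon(\tau_k)^2\big)^{1/2}=o(1).$$

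Lemma 3.1(c) shows that replacing $\mathcal I_k$ by the corresponding value of $h$ changes $R_u$ by $O(\rho^{-1/3})$ in the same sense.

Now apply Theorem 2.3 to $z=\rho(x-E_tx)$ under $\nu_t$, with $u$ uniform on $[u_0,u_1]$ and $c_k=1_{\{k\notin S_t\}}$. Its hypothesis is (A.6). Since $(M-|S_t|)/(M(1-t))\to1$ in $L^2$, we obtain

$$\int_{u_0}^{u_1}E\Big|A_u-\frac{a\,\overline{\operatorname{tr}}(BV_u)}{s_u}\Big|\,du\to0,\qquad\int_{u_0}^{u_1}E|R_u-as_u|\,du\to0.\tag{A.7}$$

Apply (8) to each received set, multiply by $B$, take the normalized trace, and average using (A.4). The term containing $\Sigma^{-1}$ is $O(\rho^{-2})$, so

$$u\,EA_u=\overline{\operatorname{tr}}\,B+O(\rho^{-2}).\tag{A.8}$$

With $B=I_N$, (A.7) and (A.8) show that $Es_u\to1/(au)$ in $L^1(du)$ on every compact subinterval of $(0,1)$. The functions $Es_u$ are monotone and the limit is continuous. The convergence therefore holds at each $u\in(0,1)$.

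*Step 3: Concentration of $s_u$.* Let $J_t$ be minus the logarithm of the source probability of the consistent set at time $t$. Equivalently, it is minus the logarithm of the density of $y_{S_t}$. We claim that

$$\operatorname{Var}J_t=O(N).\tag{A.9}$$

Apply the Efron–Stein inequality to the independent blocks consisting of $x$ and, for each $k$, the pair formed by $\eta_k$ and its arrival time. With those pairs fixed, the consistent set is a translate by $x$ of a fixed set. Hence $\nabla_xJ_t=\Sigma^{-1}E_tx$. The Gaussian Poincaré inequality bounds the contribution of $x$ by

$$E\big[(E_tx)^*\Sigma^{-1}E_tx\big]\le N.$$

Withholding a received coefficient $k$ changes $J_t$ by $\log q_k(y_k)$, where $q_k$ is formed from $\nu_t^{(k)}$. By Lemma 3.1(a), (A.4), and (A.6), the remaining blocks contribute at most

$$\frac{Kt}{1-t}\sum_kE\tau_k\le\frac{KtM}\rho=O(N).$$

This proves (A.9).

A coefficient not yet received arrives at rate $1/(1-t)$, and its arrival increases $J_t$ by $\mathcal I_k$ in conditional mean. For $u<v$ in $[u_0,u_1]$, it follows that

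$$\frac1NE_{pu}[J_{pv}-J_{pu}]=\int_u^vE_{pu}R_w\,dw.$$

The variance of the left side tends to zero by (A.9). By (A.7), the variable

$$T=\frac1{v-u}\int_u^vE_{pu}s_w\,dw$$

therefore satisfies $E|T-ET|\to0$. The supermartingale property gives $s_u\ge T$ and $E(s_u-T)\le Es_u-Es_v$. Using Step 2,

$$\limsup E|s_u-Es_u|\le\frac2a\Big(\frac1u-\frac1v\Big).$$

Letting $v\downarrow u$ shows that $s_u\to1/(au)$ in probability, for each $u\in(0,1)$.

*Step 4: The upper bound.* Since $s_u^3\le\overline{\operatorname{tr}}\,V_u^{3/2}$, (A.6) gives uniform integrability. Thus

$$\int_{u_0}^{u_1}E\Big(s_u-\frac1{au}\Big)^2du\to0.$$

Combine this with (A.7), (A.8), and $|\overline{\operatorname{tr}}(BV_u)|/s_u\le s_u$. The result is

$$\int_{u_0}^{u_1}\Big|E\,\overline{\operatorname{tr}}(BV_u)-\frac{\overline{\operatorname{tr}}\,B}{a^2u^2}\Big|\,du\to0.$$

For $0\le B\le I_N$, the function $E\,\overline{\operatorname{tr}}(BV_u)$ is nonincreasing in $u$. Its value at $u=1$ is therefore at most its average over $[u_0,u_1]$. Letting $u_0$ and $u_1$ approach one gives

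$$\limsup\overline{\operatorname{tr}}\big(B(\rho^2C-a^{-2}I_N)\big)\le0.$$

Take $B$ to be the projection onto the positive eigenspaces of $\rho^2C-a^{-2}I_N$. This shows that the positive part of that matrix has vanishing normalized trace.

*Step 5: The lower bound.* To obtain (11), it remains to prove that $\liminf\rho^2\,\overline{\operatorname{tr}}\,C\ge a^{-2}$. Fix $\delta>0$ and replace $\Sigma$ by $(\delta\rho^2)^{-1}I_N$. For large $\rho$ this can only decrease $C$.

Define $V$ and $s$ as before, at $t=p$, for the new source. By (F1), $V\le\delta^{-1}I_N$, and all conditional standard deviations of coefficients are at most $\tau_0=1/(\sqrt\delta\rho)$. The trace of (8), averaged over the received set, reads

$$1-\delta Es^2=\rho\operatorname{avg}_kE[W_k\Lambda_k],$$

where $\Lambda_k$ is now formed from $\nu_p^{(k)}$. By Lemma 3.1(b) and (d),

$$E[W_k\Lambda_k]\le Eh(W_k\mid S_p,y_{S_p})+\tau_0\epsilon(\tau_0)+K\tau_0^{5/4}.$$

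The last two terms are $o(1/\rho)$. Theorem 2.3 now gives $1\le\delta Es^2+aEs+o(1)$.

Let $m=\liminf\rho^2\,\overline{\operatorname{tr}}\,C$ for the original source, which is finite by Step 4. Since $Es^2\le\rho^2\,\overline{\operatorname{tr}}\,C$, we have $1\le\delta m+a\sqrt m$. Letting $\delta\to0$ gives $m\ge a^{-2}$. ■

## REFERENCES

1. M. Anttila, K. Ball, and I. Perissinaki, The central limit problem for convex bodies, *Trans. Amer. Math. Soc.* **355** (2003), 4723–4735.
2. F. Baccelli and E. O'Reilly, The stochastic geometry of unconstrained one-bit data compression, *Electron. J. Probab.* **24** (2019); arXiv:1810.06095.
3. J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *Proc. Natl. Acad. Sci. USA* **116** (2019), 5451–5460.
4. H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.* **22** (1976), 366–389.
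5. A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, *Proc. London Math. Soc.* **75** (1997), 436–480.
6. L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, "Normal Approximation by Stein's Method," Springer, Heidelberg, 2011.
7. T. A. Courtade, M. Fathi, and A. Pananjady, Existence of Stein kernels under a spectral gap, and discrepancy bounds, *Ann. Inst. H. Poincaré Probab. Statist.* **55** (2019), 777–790.
8. R. Dudeja, S. Sen, and Y. M. Lu, Spectral universality in regularized linear regression with nearly deterministic sensing matrices, *IEEE Trans. Inform. Theory* **70** (2024).
9. V. K. Goyal, J. Kovačević, and J. A. Kelner, Quantized frame expansions with erasures, *Appl. Comput. Harmon. Anal.* **10** (2001), 203–233.
10. V. K. Goyal, M. Vetterli, and N. T. Thao, Quantized overcomplete expansions in $\mathbb R^N$: Analysis, synthesis, and algorithms, *IEEE Trans. Inform. Theory* **44** (1998), 16–31.
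11. R. M. Gray and T. G. Stockham, Jr., Dithered quantizers, *IEEE Trans. Inform. Theory* **39** (1993), 805–812.
12. L. Jacques, Error decay of (almost) consistent signal estimations from quantized Gaussian random projections, *IEEE Trans. Inform. Theory* **62** (2016); arXiv:1406.0022.
13. S. Karlin, F. Proschan, and R. E. Barlow, Moment inequalities of Pólya frequency functions, *Pacific J. Math.* **11** (1961), 1023–1033.
14. B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inven. Anal.* (2023), Paper No. 4.
15. I. Klein, B. Mangold, and M. Doll, Cumulative paired $\phi$-entropy, *Entropy* **18** (2016), 248.
16. J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, *Ann. Statist.* **50** (2022), 2157–2178.
17. M. Opper and D. Haussler, Generalization performance of Bayes optimal classification algorithm for learning a perceptron, *Phys. Rev. Lett.* **66** (1991), 2677–2680.
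18. A. M. Powell and J. T. Whitehouse, Error bounds for consistent reconstruction: Random polytopes and coverage processes, *Found. Comput. Math.* **16** (2016), 395–423.
19. S. Rangan and V. K. Goyal, Recursive consistent estimation with bounded noise, *IEEE Trans. Inform. Theory* **47** (2001), 457–464.
20. N. T. Thao and M. Vetterli, Lower bound on the mean-squared error in oversampled quantization of periodic signals using vector quantization analysis, *IEEE Trans. Inform. Theory* **42** (1996), 469–479.
21. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12** (2012), 389–434.
22. M. Vaezi and F. Labeau, Systematic DFT frames: Principle, eigenvalues structure, and applications, *IEEE Trans. Signal Process.* **61** (2013); arXiv:1207.6146.
23. Y. Yi and M. Neykov, Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise, *Bernoulli* **30** (2024); arXiv:2108.07630.
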